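# A ONE-INEQUALITY PROOF OF THE CHU–DRIESSEL THEOREM ON APPROXIMATION WITH PRESCRIBED EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu and Driessel found all local and global solutions of the problem of approximating a real symmetric matrix, in the Frobenius norm, by one with prescribed eigenvalues, assuming that both spectra are simple. Their theorem is proved here from one scalar inequality, obtained by turning two basis vectors in their plane, and from the existence of a minimum on a compact set. No derivative, commutation argument, or trace inequality is used. A few more lines cover repeated eigenvalues. The same argument solves the analogous problem for singular values when both sets of values are distinct and positive. In the square case, that problem also has local minimizers that are not global.

**Key words.** least squares approximation, spectral constraints, local minimizer, plane rotation, Wielandt–Hoffman theorem

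**AMS(MOS) subject classifications.** 15A18, 15A42, 65F15

## 1. Introduction.

Write $O(n)$ for the group of real orthogonal matrices of order $n$, and $\|\cdot\|$ for the Frobenius norm. Fix a real symmetric matrix $A$ with eigenvalues $\mu_1\ge\cdots\ge\mu_n$ and a diagonal matrix $\Lambda=\operatorname{diag}\{\lambda_1,\dots,\lambda_n\}$ with $\lambda_1\ge\cdots\ge\lambda_n$. The symmetric matrices with the same spectrum as $\Lambda$ form the set

$$M(\Lambda):=\{Q^T\Lambda Q \mid Q\in O(n)\}. \tag{1}$$

PROBLEM A. Find the matrices of $M(\Lambda)$ nearest to $A$. Equivalently, minimize over $O(n)$ the function

$$F(Q):=\tfrac12\|Q^T\Lambda Q-A\|^2. \tag{2}$$

Suppose that both spectra are simple. The main theorem of Chu and Driessel [3, Theorem 4.1] says that a stationary point $Q$ is a local minimizer of $F$ exactly when the columns of $Q^T$ are unit eigenvectors of $A$ for $\mu_1,\dots,\mu_n$, in that order, and that Problem A has a unique solution.

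The global minimum is classical. Hoffman and Wielandt [5] obtained it from Birkhoff's theorem, and Wilkinson [12] gives a variational proof, going back to Givens, that uses plane rotations. These proofs compare permutations of the eigenvalues. A permutation is not a small perturbation, so such a comparison does not rule out other local minimizers.

The proofs of the local statement known to us have two stages. First, a local minimizer is shown to yield a matrix that commutes with $A$, so that the two can be diagonalized together. A separate argument then puts the eigenvalues in order. Chu and Driessel, like Brockett [2], use the gradient for the first stage and the Hessian for the second. Massey, Rios, and Stojanoff [9, Theorem 3.5] treat Hermitian matrices and all strictly convex unitarily invariant norms. They use a submersion argument and Lidskii's theorem for the first stage, and a plane rotation for the second.

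The proof below has one stage. For the entries $b_{ij}$ of $QAQ^T$, local minimality gives

$$2|b_{ij}|\le t\,(b_{ii}-b_{jj})\qquad\text{whenever }\lambda_i>\lambda_j\text{ and }t>0\text{ is small}.$$

This inequality both annihilates the off-diagonal entries and sorts the diagonal. The converse then needs no further estimate.

The tools are old. The rotation is Jacobi's [7], and Wilf [11] combined it with compactness to prove the spectral theorem. The closest earlier idea is the Sort-Jacobi method of Hüper [6] and Kleinsteuber [8], in which optimizing Brockett's trace function over one rotation diagonalizes and sorts a $2\times2$ block. Identity (6) below is the formula underlying that step. Our contribution is only the observation that this identity, applied at an arbitrary point and for small angles, proves the whole theorem. The claim of greater simplicity refers to the proofs we know; an argument this short may have been noticed informally before.

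Two elementary facts are recorded in § 2, and the inequality is derived in § 3. The theorem follows in § 4. Singular values are treated in § 5, which the main proof does not use.

## 2. Preliminaries.

For $Q\in O(n)$, let $q_1,\dots,q_n$ be the columns of $Q^T$. Put $B:=QAQ^T$, so that $b_{ij}=q_i^TAq_j$. Since the norm is orthogonally invariant,

$$F(Q)=\tfrac12\|\Lambda-B\|^2=\tfrac12\|\Lambda\|^2+\tfrac12\|A\|^2-\sum_{k=1}^n\lambda_kb_{kk}. \tag{3}$$

We also need the following fact about real numbers $d$ and $e$:

$$t^2d-te\ge0\ \text{ for all } t \text{ near } 0\quad\Longrightarrow\quad d\ge0\ \text{ and }\ e=0. \tag{4}$$

Indeed, using $t$ and $-t$ gives $|e|\le td$ for all small $t>0$.

## 3. Central framework.

LEMMA 3.1. *If $Q$ is a local minimizer of $F$ on $O(n)$ and $\lambda_i>\lambda_j$, then $b_{ij}=0$ and $b_{ii}\ge b_{jj}$.*

*Proof.* Form $Q_t\in O(n)$ from $Q$ by the replacement

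$$q_i\mapsto\frac{q_i+tq_j}{\sqrt{1+t^2}},\qquad q_j\mapsto\frac{q_j-tq_i}{\sqrt{1+t^2}}. \tag{5}$$

Then $b_{ii}$ becomes $(b_{ii}+2tb_{ij}+t^2b_{jj})/(1+t^2)$. The other diagonal entries of $B$, apart from $b_{jj}$, are unchanged. So is the trace, and hence $b_{jj}$ loses what $b_{ii}$ gains. By (3),

$$F(Q_t)-F(Q)=\frac{\lambda_i-\lambda_j}{1+t^2}\,\bigl\{t^2(b_{ii}-b_{jj})-2tb_{ij}\bigr\}. \tag{6}$$

The left side is nonnegative for $t$ near $0$, so (4) applies. ∎

## 4. Applications.

PROBLEM A. Assume that

$$\lambda_1>\lambda_2>\cdots>\lambda_n. \tag{7}$$

At a local minimizer, Lemma 3.1 shows that $B$ is diagonal with nonincreasing entries. Since $B$ is similar to $A$,

$$B=\operatorname{diag}\{\mu_1,\dots,\mu_n\},\qquad\text{that is,}\qquad Aq_i=\mu_iq_i\ \text{ for all } i. \tag{8}$$

Conversely, by (3), $F$ takes the same value $\frac12\sum_i(\lambda_i-\mu_i)^2$ at every $Q$ satisfying (8). One such $Q$ is a global minimizer, because $F$ attains its minimum on the compact set $O(n)$. Hence all of them are.

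Finally, if the $\mu_i$ are distinct, then (8) determines each $q_i$ up to sign. It therefore determines $Q^T\Lambda Q=\sum_i\lambda_iq_iq_i^T$. This completes the proof of the following result.

THEOREM 4.1 (Chu and Driessel). *Assume* (7). *A matrix $Q\in O(n)$ is a local minimizer of $F$ if and only if the columns $q_1,\dots,q_n$ of $Q^T$ satisfy $Aq_i=\mu_iq_i$ for all $i$. Every local minimizer is global. If also $\mu_1>\cdots>\mu_n$, then Problem* A *has the unique solution*

$$X=\lambda_1q_1q_1^T+\cdots+\lambda_nq_nq_n^T. \tag{9}$$

*Remark.* The proof does not assume that $Q$ is stationary, and it needs distinct $\mu_i$ only for uniqueness. It also covers local minimizers on $M(\Lambda)$. If $X=Q^T\Lambda Q$ locally minimizes the distance to $A$ on $M(\Lambda)$, then $Q$ locally minimizes $F$ by continuity.

*Remark.* The following table shows which steps have been removed. The proof in [9] is designed for more general norms, about which our argument says nothing.

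| Proof | $B$ is diagonal | The diagonal is sorted | Converse |
|---|---|---|---|
| [2], [3] | gradient, then commutation | Hessian | definiteness of the Hessian |
| [9] | submersion and Lidskii's theorem, then commutation | plane rotation | Lidskii's theorem |
| Here | identity (6) | identity (6) | a minimum exists |

We next drop assumption (7), an extension that [3] mentions without proof. Let $Q$ be a local minimizer, and group the indices according to equal values of $\lambda_i$. By the spectral theorem, there is an orthogonal matrix $S$, block diagonal for this grouping, such that each diagonal block of $SBS^T$ is diagonal with nonincreasing entries.

Since $S^T\Lambda S=\Lambda$, we have $F(SZ)=F(Z)$ for every $Z\in O(n)$. Thus $SQ$ is a local minimizer, and it represents the same point of $M(\Lambda)$ as $Q$. For $SQ$, Lemma 3.1 handles pairs of indices in different groups, and the choice of $S$ handles pairs in the same group. So $SQ$ satisfies (8). The converse follows from compactness as before, and we obtain the general statement.

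THEOREM 4.2. *For arbitrary multiplicities of the $\lambda_i$ and the $\mu_i$, a matrix $Q\in O(n)$ is a local minimizer of $F$ if and only if $Q^T\Lambda Q$ has the form* (9) *for some orthonormal basis with $Aq_i=\mu_iq_i$ for all $i$. Every local minimizer is global.*

*Remark.* The minimum value gives the symmetric case of the Wielandt–Hoffman inequality [5]:

$$\sum_{i=1}^n(\lambda_i-\mu_i)^2\le\|X-A\|^2\qquad\text{for all } X\in M(\Lambda).$$

Equality holds exactly for the matrices (9).

## 5. Extensions.

Now let $A$ be a real $m\times n$ matrix with $m\ge n$ and singular values $\mu_i$. Let $\Sigma$ be the $m\times n$ diagonal matrix with entries $\sigma_i$. As in [3, § 5], assume that

$$\sigma_1>\cdots>\sigma_n>0,\qquad \mu_1>\cdots>\mu_n>0. \tag{10}$$

PROBLEM D. Minimize $G(U,V):=\frac12\|U\Sigma V^T-A\|^2$ over $O(m)\times O(n)$.

Let $u_i$ and $v_i$ be the columns of $U$ and $V$, and put $B:=U^TAV$. As in (3), $G$ equals a constant minus $\sum_k\sigma_kb_{kk}$. Suppose that $(U,V)$ is a local minimizer.

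Take $i<j\le n$ and $\varepsilon=\pm1$. Apply (5) to $u_i,u_j$ with parameter $t$, and to $v_i,v_j$ with parameter $\varepsilon t$. Then $b_{ii}$ changes by

$$\delta=\frac{t(b_{ji}+\varepsilon b_{ij})-t^2(b_{ii}-\varepsilon b_{jj})}{1+t^2},$$

and $b_{jj}$ changes by $-\varepsilon\delta$. Hence $G$ changes by $-(\sigma_i-\varepsilon\sigma_j)\delta$, where $\sigma_i-\varepsilon\sigma_j>0$. Using (4) for both values of $\varepsilon$, we get

$$b_{ij}=b_{ji}=0,\qquad b_{ii}\ge|b_{jj}|. \tag{11}$$

If $m>n$, also take $i\le n<p$ and apply (5) twice to $u_i,u_p$, keeping $V$ fixed. This replaces $u_i$ by $((1-t^2)u_i+2tu_p)/(1+t^2)$, so $G$ changes by $2\sigma_i(t^2b_{ii}-tb_{pi})/(1+t^2)$. By (4),

$$b_{pi}=0,\qquad b_{ii}\ge0. \tag{12}$$

Since $B$ has the same singular values as $A$, it follows from (11) and (12) that $B$ is one of the $m\times n$ matrices

$$D_\pm:=\operatorname{diag}\{\mu_1,\dots,\mu_{n-1},\pm\mu_n\},$$

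and that $B=D_+$ if $m>n$. The value of $G$ is $g:=\frac12\sum_i(\sigma_i-\mu_i)^2$ when $B=D_+$, and $g+2\sigma_n\mu_n$ when $B=D_-$. By compactness, the global minimizers are therefore exactly the pairs with $B=D_+$. For such a pair, $v_i$ is a unit eigenvector of $A^TA$ for the simple eigenvalue $\mu_i^2$, and $u_i=Av_i/\mu_i$ for $i\le n$. Thus $U\Sigma V^T=\sum_i\sigma_iu_iv_i^T$ is uniquely determined.

It remains to examine $D_-$ when $m=n$. The pairs with $\det B<0$ form a nonempty, compact, open subset of $O(n)\times O(n)$. The minimum of $G$ on this subset is attained at a local minimizer, where necessarily $B=D_-$. Every pair with $B=D_-$ lies in the subset and has the same value of $G$, so each is a local minimizer. The classification is now complete.

THEOREM 5.1. *Assume* (10). *The global minimizers of $G$ are the pairs with $U^TAV=D_+$, and they all give the same matrix $U\Sigma V^T$. If $m>n$, there are no other local minimizers. If $m=n$, the other local minimizers are exactly the pairs with $U^TAV=D_-$, where $G$ exceeds its minimum by $2\sigma_n\mu_n$.*

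*Remark.* For $m>n$ this is Theorem 5.1 of [3]. For $m=n$ that theorem needs the exception stated here, because its derivation overlooks the signs of the diagonal entries of $B$. For example, if $A=\Sigma=\operatorname{diag}\{2,1\}$, then $U=\operatorname{diag}\{1,-1\}$, $V=I$ is a local minimizer with $G=2$, although the minimum is $0$. The sign effect itself is well known in trace maximization over rotations [1], [4], [10].

## REFERENCES

[1] J. BERNAL AND J. LAWRENCE, *Characterization and computation of matrices of maximal trace over rotations*, J. Geom. Symmetry Phys., 53 (2019), pp. 21–53.

[2] R. W. BROCKETT, *Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems*, Linear Algebra Appl., 146 (1991), pp. 79–91.

[3] M. T. CHU AND K. R. DRIESSEL, *The projected gradient method for least squares matrix approximations with spectral constraints*, SIAM J. Numer. Anal., 27 (1990), pp. 1050–1060.

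[4] D. COMĂNESCU, *Extrema of linear functions on orthogonal groups*, arXiv:2612.04285, 2026.

[5] A. J. HOFFMAN AND H. W. WIELANDT, *The variation of the spectrum of a normal matrix*, Duke Math. J., 20 (1953), pp. 37–39.

[6] K. HÜPER, *Structure and Convergence of Jacobi-Type Methods for Matrix Computations*, Ph.D. thesis, Technische Universität München, 1996.

[7] C. G. J. JACOBI, *Über ein leichtes Verfahren, die in der Theorie der Säcularstörungen vorkommenden Gleichungen numerisch aufzulösen*, J. Reine Angew. Math., 30 (1846), pp. 51–94.

[8] M. KLEINSTEUBER, *Jacobi-Type Methods on Semisimple Lie Algebras*, Ph.D. thesis, Universität Würzburg, 2005.

[9] P. G. MASSEY, N. B. RIOS, AND D. STOJANOFF, *Local Lidskii's theorems for unitarily invariant norms*, arXiv:1806.11436, 2018.

[10] H. MIRANDA AND R. C. THOMPSON, *A trace inequality with a subtracted term*, Linear Algebra Appl., 185 (1993), pp. 165–172.

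[11] H. S. WILF, *An algorithm-inspired proof of the spectral theorem in $E^n$*, Amer. Math. Monthly, 88 (1981), pp. 49–50.

[12] J. H. WILKINSON, *The Algebraic Eigenvalue Problem*, Clarendon Press, Oxford, 1965.
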